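# Limits of Stochastic Bandwidth Estimation with Constant Rate Packet Trains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rate scanning infers an effective service curve from the delays of constant rate packet trains. With $K$ probing rates, it bounds the violation probability by a sum of $K$ terms. We determine how much of this loss is avoidable in stationary max-plus linear systems. We construct two tandems of three queues, with dependent service times, whose departure timestamps have the same joint distribution under every constant rate train. In these tandems the rate scanning estimate is violated with probabilities $p$ and $Kp$, for any sufficiently small $p$. Thus no method based on such trains improves on the union bound in the worst case. For trains with $k$ constant rate pieces, the worst-case loss equals the approximate inclusion-exclusion ratio, which is $\Theta(1+K/k^2)$. If the rates of a curve may be divided by $1+\delta$, the worst-case loss of constant rate trains over all nondecreasing curves is $(1+o(1))\,\delta^{-1}\ln(1/\delta)$ as $\delta\to0$, regardless of the number of segments and the time horizon. An estimator that reads all timestamps at a single probing rate attains this asymptotic bound. The delay distributions of individual packets give no such bound at any tolerance.

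## 1 Introduction

Bandwidth estimation asks what an end system can learn about a network path from probe packets. For a deterministic time-invariant linear system, one burst reveals the entire service curve [8]. For systems with random service, Lübben, Fidler, and Liebeherr [10, 11] showed how to obtain an $\varepsilon$-effective service curve from constant rate packet trains. Each probing rate supplies a delay percentile, which becomes a linear segment of the curve. The union bound then adds the violation probabilities of the segments.

This creates a conflict, which governs the choice of probing rates in [10]: additional rates refine the curve but weaken its guarantee. One might expect the conflict to disappear under a better analysis. All delays are functions of the same stationary service process, and the method computes its percentiles from only one packet per train. Even the statistics of a single queue are fully revealed by the timestamps of a burst.

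In this paper, we show that the conflict is inherent in constant rate probes. We define the *loss* of a class of probes as the largest ratio between the violation probabilities of a curve in two systems that these probes cannot distinguish. Any method that is valid for both systems must overstate the violation probability in the better one by this ratio, however many measurements it makes. All our systems are stationary, max-plus linear, and deliver packets in order.

Our first result concerns curves with $K$ linear segments, as produced by rate scanning. The loss of constant rate trains is exactly $K$, even if all rates, train lengths, and timestamps are available. The factor is attained, at small violation probabilities, by tandems of three queues whose service times are dependent across packets and nodes. For trains with $k$ constant rate pieces, the loss is exactly a combinatorial constant $\Lambda(K,k)$, which lies between $2K/(5k^2)$ and $1+K/k^2$. A bounded loss therefore requires order $\sqrt K$ pieces per train, and this many suffice.

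Our second result allows a *rate tolerance*: the rates of the certified curve may be smaller by a factor $1+\delta$. For methods that use only the delay distributions of individual packets, the loss remains unbounded. With all timestamps, the worst-case loss over all nondecreasing curves is

$$(1+o(1))\,\frac1\delta\ln\frac1\delta\qquad(\delta\to0).$$

The upper bound comes from a new estimator that probes at one rate, at least the largest rate of the curve. It needs no independence or additivity of the service. The lower bound has the same leading constant, and three queues in tandem already force the same order. These two lower bounds use non-concave curves.

Sec. 2 reviews earlier work. Sec. 3 constructs the tandem and determines the loss without tolerance. Sec. 4 develops the estimator and proves its optimality. Sec. 5 compares the probing methods, and Sec. 6 concludes.

## 2 State-of-the-art

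### 2.1 Estimation of Service Curves

Liebeherr, Fidler, and Valaee [8] cast bandwidth estimation as the identification of a min-plus linear system. Their framework covers constant rate trains, as in Pathload [7], and trains with a varying rate, as in pathChirp [12]. The extension to random service in [10, 11] uses the effective service curves of [4]. Let $W(r)$ be the steady-state delay at rate $r$, and let $W^\varepsilon(r)=\inf\{x\ge0:\mathsf P[W(r)\le x]>1-\varepsilon_W\}$. By Th. 1 of [10], the *rate scanning estimate*

$$f(l)=\min_{1\le j\le K}\{W^\varepsilon(r_j)+l/r_j\}\tag{1}$$

is violated with probability at most $K\varepsilon_W$.

The closest study of its limitations is by Becker and Fidler [2, 3], who consider non-stationary service. They show that rate scanning misses the non-convex parts of a min-plus service curve. They also show that an estimate formed from differences of a burst response can be too optimistic, since the service of a tandem is not additive. Their remedy is a *minimal probe* whose shape follows a candidate curve. These limitations concern particular estimators. Our lower bounds apply to every estimator for a given class of probes, and those of Sec. 3 apply to curves of exactly the form in Eq. (1). Our estimator shows that, for stationary service, a burst response yields valid guarantees without additivity.

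### 2.2 Limits of Inference

Baccelli, Kauffmann, and Veitch [1] treat probing as an inverse problem of queueing theory. A classical ambiguity is that exponential servers in series can be permuted without changing the departure process [15]. Such networks offer the same end-to-end service to all traffic. The networks constructed here agree on the probes and differ in their end-to-end service.

Linial and Nisan [9] determined how well intersections of at most $k$ out of $K$ events approximate the probability of the union. The order of $\Lambda(K,k)$ is their result. Our contribution in Sec. 3 is that their extremal problem describes packet train probing exactly, although an estimator sees every departure of an arbitrarily long train.

## 3 Inference from Trains with Few Rates

We first define the model. We then build a tandem that conceals most of its service, and a family of service curves of which each probing rate reveals only one segment.

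### 3.1 Systems and Their Equivalence

A *system* is a random array $T_S(\nu,n)\in[0,\infty)$, indexed by integers $\nu\le n$, that is nonincreasing in $\nu$ and nondecreasing in $n$. We assume stationarity: the law of the array is invariant under a common shift of both indices. Deterministic nondecreasing arrival times $T_A(0),T_A(1),\dots$ produce the departure times

$$T_D(n)=\max_{\nu\in[0,n]}\{T_A(\nu)+T_S(\nu,n)\}.\tag{2}$$

By stationarity, the steady-state delay $W(r)$ is distributed as $\sup_{l\ge0}\{T_S(-l,0)-l/r\}$.

A *curve* is a nondecreasing function $f:\{0,1,\dots\}\to[0,\infty]$. Packet $n$ *violates* $f$ at lag $l$ if $T_S(n-l,n)>f(l)$. Define

$$V(f)=\mathsf P[\text{packet }0\text{ violates }f\text{ at some lag}].$$

The following lemma shows that $V(f)$ is the true violation probability of $f$ as an effective service curve. One direction is Lem. 1 of [10]. The other uses the probe shape of [2, 3].

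**Lemma 1.** *For every system and curve,*

$$V(f)=\sup_{n,\,T_A}\mathsf P\Big[T_D(n)>\max_{\nu\in[0,n]}\{T_A(\nu)+f(n-\nu)\}\Big].$$

*If $f(n)<\infty$, the probe $T_A(\nu)=f(n)-f(n-\nu)$ has $T_D(n)>f(n)$ exactly when packet $n$ violates $f$ at a lag of at most $n$.*

*Proof.* The event on the right implies that packet $n$ violates $f$, so the supremum is at most $V(f)$. For the stated probe, $T_A(\nu)+f(n-\nu)=f(n)$ for all $\nu$, and

$$T_D(n)-f(n)=\max_{l\in[0,n]}\{T_S(n-l,n)-f(l)\}.$$

Letting $n$ increase through the lags at which $f$ is finite gives the reverse inequality. □

A *$k$-piece train* is an arrival sequence whose indices split into at most $k$ intervals, on each of which the packets are equally spaced. Constant rate trains are the case $k=1$. We allow spacing zero, which by Eq. (2) is a limit of positive spacings. Two systems are *$k$-equivalent* if every $k$-piece train, of any length, has the same joint distribution of departure times in both. We label the two systems $0$ and $1$ and write $V_0$ and $V_1$.

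As in [10], let successive trains meet independent copies of the system. An estimator that uses $k$-piece trains then has the same output distribution in $k$-equivalent systems, even if it chooses each train from earlier results. If it certifies a curve $f$, or any lower curve, at a level below $V_1(f)$ in system $0$, it makes a false claim in system $1$ with the same probability.

### 3.2 A Tandem that Conceals Its Service

Fix integers $N\ge1$ and $w\ge0$. For $\xi\in\{0,1\}^K$, let $F_\xi$ be a nondecreasing function on $\{0,\dots,N\}$, with $F_\xi(0)=0$ and with $F_\xi(N)$ independent of $\xi$. Let $c\ge1$ bound all increments $x_l=F_\xi(l)-F_\xi(l-1)$, and put $Z=(N+1)c$.

Divide the packet indices into *frames* of length $\Pi\ge2(N+w+1)$, with a uniformly random offset. Give each frame an independent *label* $\xi$ with distribution $\mu$. Number the packets of a frame from $-N$ to $\Pi-N-1$. They pass through three single-server queues in order, with the following service times.

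| Packet | Name | Node 1 | Node 2 | Node 3 |
|---|---|---|---|---|
| $-l$, for $1\le l\le N$ | masked | $x_l$ | $c-x_l$ | $c$ |
| $0$ | key | $Z$ | $0$ | $0$ |
| $1,\dots,w$ | trailing | $1$ | $0$ | $0$ |
| all others | idle | $0$ | $0$ | $0$ |

These service times are bounded, stationary, and ergodic. Nodes 2 and 3 hide the progress of node 1 until the key packet departs.

**Lemma 2.** *The tandem has the following properties.*

*(a) Given the offset and the arrivals, all departure times are determined by the numbers*

$$H_\kappa=\max_{0\le l\le\min\{N,\kappa\}}\{T_A(\kappa-l)+F_{\xi(\kappa)}(l)\},$$

*where $\kappa\ge0$ ranges over the key packets of the train and $\xi(\kappa)$ is the label of the frame of $\kappa$.*

*(b) Let $f(0)\ge Z+w$ and $f(l)\ge\eta l$ for all $l$, where $\eta>0$. Let $\Pi\ge4(2Z+w)/\eta$. Then no masked packet violates $f$. Packet $i\ge0$ of a frame with label $\xi$ violates $f$ if and only if*

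$$Z+F_\xi(l)+\min\{i,w\}>f(l+i)\quad\text{for some }l\in[0,N].\tag{3}$$

*Proof.* Unrolling the queueing recursion gives the usual path formula (see, e.g., [6]). Namely, $T_S(\nu,n)$ is the maximum, over $\nu\le n_1\le n_2\le n$, of the sum of the service times of node 1 on $[\nu,n_1]$, node 2 on $[n_1,n_2]$, and node 3 on $[n_2,n]$. Let $Y(\nu,n)$ be the sum of the service times of node 1 on $[\nu,n]$. We claim that

$$T_S(\nu,n)=\begin{cases}Y(\nu,n),& n\text{ not masked},\\ Y(\nu,m-1)+(n-m+2)c,& n\text{ masked},\end{cases}\tag{4}$$

where $m$ is the larger of $\nu$ and the first index of the frame of $n$.

From $p$ masked packets of one frame, a path collects at most $(p+1)c\le Z$. This is because nodes 1 and 2 together contribute at most $c$ per packet, node 3 contributes $c$, and only packet $n_2$ can contribute in both ways.

Now consider a frame with key $\kappa\le n$. If $n_1\ge\kappa$, the path collects only service times of node 1 from this frame. If $n_1<\kappa$, then $\kappa\in[\nu,n]$, and the path collects at most $Z$ from the frame. In both cases it collects at most the frame's share of $Y(\nu,n)$. The only other frame that can meet $[\nu,n]$ is that of a masked packet $n$, and it contributes at most $(n-m+2)c$. The resulting bounds are attained by $n_1=n_2=n$ and by $n_1=n_2=m$, respectively. This proves Eq. (4).

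For (a), let $D_1(n)$ be the departure time from node 1, with $D_1(n)=-\infty$ for $n<0$. By Eq. (4), $T_D(n)=D_1(n)$ unless $n$ is masked. In a frame that starts at $n_0$, the departures of the masked packets are determined by $D_1(n_0-1)$ and the arrivals. Moreover,

$$D_1(\kappa)=Z+\max\{D_1(n_0-1)+F_\xi(N),\,H_\kappa\}.$$

Neither $F_\xi(N)$ nor the later service times of the frame depend on $\xi$. Induction over the frames proves (a).

For (b), suppose that $[\nu,n]$ contains non-idle packets of $q\ge2$ frames. Then $n-\nu\ge(q-1)\Pi-N-w\ge q\Pi/4$. Hence

$$T_S(\nu,n)\le q(2Z+w)\le\eta(n-\nu),$$

and there is no violation. Otherwise, any packets of $[\nu,n]$ before the frame of $n$ are idle. Removing them leaves $T_S$ unchanged and shortens the lag, so we may assume that $\nu$ and $n$ lie in one frame. If $n$ is masked, or $\nu$ follows the key, then $T_S(\nu,n)\le Z+w\le f(0)$. The remaining case is Eq. (3). □

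### 3.3 Service Curves with Removable Segments

Choose slopes $\sigma_0>\dots>\sigma_{2K}>0$ and integers $0<b_1<\dots<b_{2K}$ with $b_{2j}-b_{2j-1}\ge2$. Let $L_0(l)=\sigma_0l$, and let $L_i$ be the line of slope $\sigma_i$ that meets $L_{i-1}$ at $b_i$. A label specifies which odd-numbered lines are removed:

$$F_\xi=\min\big(\{L_0,L_2,\dots,L_{2K}\}\cup\{L_{2j-1}:\xi_j=0\}\big).\tag{5}$$

Each $F_\xi$ is concave and increasing. We write $F_0$ for the function with the all-zero label, and put $J_j=[b_{2j-1},b_{2j}]$. Outside the interiors of these intervals, $F_\xi=F_0$. On $J_j$, the function $F_\xi$ equals $L_{2j-1}$ if $\xi_j=0$. If $\xi_j=1$, it equals $\min\{L_{2j-2},L_{2j}\}$, which is strictly larger in the interior of $J_j$.

**Lemma 3.** *Fix $s\ge0$ and a finite interval $I$ of nonnegative integers. For the family in Eq. (5), $\max_{l\in I}\{F_\xi(l)-sl\}$ depends on at most one coordinate of $\xi$.*

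*Proof.* Suppose that $\sigma_{2j}\le s\le\sigma_{2j-2}$. For every $\xi$, the function $F_\xi(l)-sl$ is nondecreasing to the left of $J_j$ and nonincreasing to its right. If $I$ meets $J_j$, the maximum is attained in $I\cap J_j$ and depends only on $\xi_j$.

If $I$ misses $J_j$, or no such $j$ exists, the function is monotone on $I$ in a direction independent of $\xi$. The maximum is then attained at a fixed endpoint. At any one point, $F_\xi$ depends on at most one coordinate. □

### 3.4 The Exact Loss

Let $\Lambda(K,k)$ be the least constant such that

$$\mu_1[\xi\ne0]\le\Lambda(K,k)\,\mu_0[\xi\ne0]$$

whenever $\mu_0$ and $\mu_1$ are distributions on $\{0,1\}^K$ with equal marginals on every set of at most $k$ coordinates. We will repeatedly use one pair with equal one-coordinate marginals. Under $\mu_0^*$, the label is all ones with probability $1/K$ and zero otherwise. Under $\mu_1^*$, it is a uniformly chosen unit vector.

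The next lemma restates bounds of Linial and Nisan with explicit constants. The upper bound is their Chebyshev argument [9]. The lower bound adapts the dual polynomial of Špalek [13].

**Lemma 4.** *It holds that $\Lambda(K,1)=K$ and*

$$\max\Big\{1,\frac{2K}{5k^2}\Big\}\le\Lambda(K,k)\le1+\frac K{k^2}.$$

*Proof.* The union bound gives $\Lambda(K,1)\le K$, and $\mu_0^*,\mu_1^*$ attain it. The case $K=1$ and the bound $\Lambda\ge1$ are immediate.

For $K\ge2$, let $C_k$ be the Chebyshev polynomial of degree $k$, and put $q(x)=C_k\big(\frac{K+1-2x}{K-1}\big)$. Then $|q|\le1$ on $[1,K]$, and $q(0)=\cosh(2k\theta)$, where $\tanh\theta=K^{-1/2}$. Let $|\xi|$ be the number of ones. The polynomial $q(0)-q(|\xi|)$ has the same mean under $\mu_0$ and $\mu_1$. It vanishes at $\xi=0$ and otherwise lies in $[q(0)-1,q(0)+1]$. Hence

$$\Lambda(K,k)\le\frac{q(0)+1}{q(0)-1}=1+\frac1{\sinh^2(k\theta)}\le1+\frac K{k^2}.$$

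For the lower bound, we may assume $t=\lfloor K/k^2\rfloor\ge2$. On $X=\{0,1\}\cup\{ti^2:1\le i\le k\}$, define $\psi(x)=\prod_{y\in X\setminus\{x\}}(y-x)^{-1}$. By Lagrange interpolation, $\sum_x\psi(x)p(x)=0$ for every polynomial $p$ of degree at most $k$.

Use the normalized positive and negative parts of $\psi$ as the distributions of $|\xi|$ under $\mu_0$ and $\mu_1$, respectively, and choose $\xi$ uniformly given $|\xi|$. The marginals on at most $k$ coordinates agree, since their conditional probabilities are polynomials in $|\xi|$ of degree at most $k$. The positive values of $\psi$ occur at $0$ and at $ti^2$ for odd $i$. In particular, $\mu_1[\xi\ne0]=1$. Further,

$$\frac{|\psi(ti^2)|}{\psi(0)}=\frac{2\,(k!)^2}{(ti^2-1)(k-i)!\,(k+i)!}\le\frac2{(t-1)i^2}.$$

The sum over odd $i$ is at most $\pi^2/(4(t-1))<5/(2(t-1))$. Therefore $1/\mu_0[\xi\ne0]\ge1+2(t-1)/5\ge2K/(5k^2)$. □

**Theorem 1.** *Fix $k\ge1$ and rates $0<r_1<\dots<r_K<\infty$. For any two $k$-equivalent systems and any curve $f(l)=\min_j\{v_j+l/r_j\}$ with $v_j\ge0$,*

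$$V_1(f)\le\Lambda(K,k)\,V_0(f).$$

*For every such set of rates the constant is best possible, even among ergodic tandems of three queues.*

*Proof.* Let $\xi_j$ indicate that packet $0$ violates the $j$th line. For a nonempty set $J$ of at most $k$ indices, let $f_J$ be the minimum of the corresponding lines. The probes of Lem. 1 for $f_J$ have at most $k$ pieces. Thus

$$\mathsf P[\xi_j=0\text{ for all }j\in J]=1-V(f_J)$$

is the same in both systems. By inclusion-exclusion, so are all marginals of $\xi$ on at most $k$ coordinates. Since $V(f)=\mathsf P[\xi\ne0]$, the inequality follows.

For the converse, use Eq. (5) with $\sigma_{2j-1}=1/r_j$, any interleaving even-numbered slopes, and $b_i=2i$. Then $F_\xi=F_0$ at all even integers, so

$$F_0(l)\le F_\xi(l)\le F_0(l+1)\quad\text{for all integers }l\ge0.\tag{6}$$

Build the tandem with $N=4K$ and $w=0$, and let $f=Z+\min_jL_{2j-1}$. Choose $\Pi$ so that Lem. 2(b) applies with $\eta=1/r_K$. Since $f\ge Z+F_0$, Eqs. (3) and (6) show that only key packets can violate $f$. A key packet does so exactly when $\xi\ne0$. Hence

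$$V(f)=\mu[\xi\ne0]/\Pi.\tag{7}$$

Fix a $k$-piece train and the offset. Each $H_\kappa$ is a maximum of at most $k$ terms, each a constant plus an expression as in Lem. 3. It therefore depends on a fixed set of at most $k$ coordinates of $\xi(\kappa)$. Since the labels are independent, Lem. 2(a) shows that two label distributions with equal marginals on at most $k$ coordinates give $k$-equivalent tandems. Eq. (7) completes the proof. □

The curve in this construction is the one that rate scanning actually returns.

**Corollary 1.** *For any $K$ distinct finite positive rates there is an $\varepsilon_0>0$ with the following property. Whenever $0<p<\varepsilon_W\le\varepsilon_0$, there are two $1$-equivalent ergodic tandems of three queues, with bounded delays at all $K$ rates, whose common estimate $f$ from Eq. (1) satisfies*

$$V_0(f)=p,\qquad V_1(f)=Kp.$$

*Proof.* In the construction above, let $\varepsilon_0=1/(K\Pi)$. Let $\mu_0$ assign probability $\Pi p$ to the all-ones vector, and let $\mu_1$ assign probability $\Pi p$ to each unit vector. Both assign the remaining probability to zero. The tandems are $1$-equivalent, and Eq. (7) gives the two values of $V$.

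It remains to identify the percentiles. Put $v_j=Z+L_{2j-1}(0)$. Apply Lem. 2(b) and Eq. (6) to the lines $v_j+l/r_j$ and $v_j+(l+1)/r_j$. This gives $\mathsf P[W(r_j)>v_j]=p<\varepsilon_W$ and $W(r_j)\le v_j+1/r_j$. At a key packet, the lag $b_{2j}$ gives a delay of at least $v_j$, so $\mathsf P[W(r_j)\ge v_j]\ge1/\Pi\ge\varepsilon_W$. Hence $W^\varepsilon(r_j)=v_j$. □

*Example:* For general systems, the probabilities need not be small. Keep the family from the proof of Th. 1, give every packet $n$ an independent label, and put $T_S(n-l,n)=F_{\xi(n)}(l)$. This array is monotone by Eq. (6). By Lem. 3, the distributions $\mu_0^*$ and $\mu_1^*$ give $1$-equivalent systems. The curve $\min_jL_{2j-1}$ is violated with probability $1/K$ in the first and with probability one in the second.

## 4 Probing with a Rate Tolerance

The violations in Sec. 3 have small margins, which suggests giving up some bandwidth in exchange for a smaller loss. For $\delta>0$ define

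$$f^\delta(l)=f(\lfloor(1+\delta)l\rfloor).$$

Up to rounding, this replaces a segment $v+l/r$ by one with the same latency and rate $r/(1+\delta)$. Let $\lambda(\delta)$ be the least constant such that

$$V_1(f^\delta)\le\lambda(\delta)\,V_0(f)$$

for all curves and all $1$-equivalent systems.

### 4.1 Insufficiency of Delay Distributions

We first show that no tolerance helps a method that uses only the delay distributions of individual packets, whether transient or steady-state.

**Theorem 2.** *For every integer $M\ge1$ and every $\varepsilon\in(0,1)$ there are two ergodic systems and a concave curve $f$ with the following properties. For every constant rate train and every $n$, the distribution of $T_D(n)$ is the same in both systems. Yet the curve $g(l)=Mf(Ml)$ satisfies*

$$V_0(f)<\varepsilon,\qquad V_1(g)>1-\varepsilon.$$

*Proof.* Take $K>2/\varepsilon$ and $B=M(M+1)$. In Eq. (5) use $\sigma_i=B^{-i}$ and $b_i=B^{2i-1}$, so that

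$$L_i(l)=B^i-1+B^{-i}l.$$

Put $f=\min_jL_{2j-1}$ and $N=b_{2K}$. Use frames of length $\Pi>2N/\varepsilon$, with a uniform offset and independent labels drawn from $\mu_0^*$ or $\mu_1^*$. Define

$$T_S(\nu,n)=\max_I F_{\xi(I)}\big(|I\cap[\nu,n]|-1\big),$$

where $I$ ranges over the frames that meet $[\nu,n]$. This describes a flow that moves to a fresh path in each frame and is put back in order at the receiver.

Let $n_I$ be the last index of $I\cap[0,n]$. Since the arrivals are nondecreasing,

$$T_D(n)=\max_I\ \max_{\nu\in I\cap[0,n]}\{T_A(\nu)+F_{\xi(I)}(n_I-\nu)\}.$$

Fix the offset and a constant rate train. By Lem. 3, each inner maximum depends on at most one coordinate of its own label. Thus $T_D(n)$ has the same distribution in both systems.

With probability $1-N/\Pi$, packet $0$ has at least $N$ predecessors in its frame. In that case $T_S(-l,0)=F_\xi(l)$ for $l\le N$, and $T_S(-l,0)\le F_0(l)\le f(l)$ for $l>N$. There is no violation if $\xi=0$, so $V_0(f)\le1/K+N/\Pi<\varepsilon$. If $\xi_j=1$, put $i=2j-1$ and $l=B^{2i}$. Then

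$$F_\xi(l)=B^{i+1}+B^{i-1}-1\ge M(M+1)B^i>ML_i(Ml)\ge g(l).$$

Hence $V_1(g)\ge1-N/\Pi>1-\varepsilon$. □

### 4.2 Estimation from a Single Probing Rate

The timestamps within a train carry the missing information. A burst shows the service from one starting packet to all later packets. A service guarantee concerns the service from all earlier packets to one final packet. We use stationarity to pass from the first view to the second.

The estimator gives weight $1/(n+1)$ to packet $n$ if it departs late, and truncates the total weight. The truncation prevents a long period of poor service from being counted at every time scale.

**Theorem 3.** *Let $s\ge0$, and let $f$ be a curve with $f(l+1)\ge f(l)+s$ for all $l$. Let $\delta>0$, let $a\ge2$ be an integer with $a>1/\delta$, and put*

$$\gamma=\frac{\delta-1/a}{1+\delta},\qquad\tau=\sqrt{\tfrac12\ln a}.$$

*For the departures of the train $T_A(n)=sn$, define*

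$$\widehat V(f)=\frac{1+\tau}{\gamma\tau}\ \mathsf E\left[\min\Big\{\tau,\ \sum_{n\ge0}\frac{\mathbf 1[T_D(n)>f(n+\lfloor n/a\rfloor)]}{n+1}\Big\}\right].$$

*Then every system satisfies*

$$V(f^\delta)\ \le\ \widehat V(f)\ \le\ \frac{(\sqrt{\ln a}+\sqrt2)^2}{\gamma}\,V(f).$$

The proof uses Wiener's maximal ergodic inequality [16] (see also [5]). It states that a stationary nonnegative sequence $U_n$ satisfies, for $x>0$,

$$\mathsf P\Big[\sup_{m\ge1}\frac1m\sum_{i=0}^{m-1}U_{-i}>x\Big]\le\frac{\mathsf E[U_0]}x.\tag{8}$$

It also borrows a device from harmonic analysis [14]: enlarge a set of bad intervals, and estimate a singular sum only outside the enlargement.

*Proof.* We first reduce to $s=0$. The array

$$T'(\nu,n)=\max_{m\in[\nu,n]}\{s(m-\nu)+T_S(m,n)\}$$

is a system with $T'\ge T_S$ and $T'(0,n)=T_D(n)$. If $T'(\nu,n)>f(n-\nu)$, then some $m$ satisfies

$$T_S(m,n)>f(n-\nu)-s(m-\nu)\ge f(n-m).$$

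Passing to $T'$ therefore preserves $V(f)$ and does not decrease $V(f^\delta)$. We may thus assume that $T_D(n)=T_S(0,n)$.

Put $g(l)=f(l+\lfloor l/a\rfloor)$, and define

$$\Psi(\nu)=\sum_{l\ge0}\frac{\mathbf 1[T_S(\nu,\nu+l)>g(l)]}{l+1},\qquad\Phi=\min\{\tau,\Psi(0)\}.$$

*Validity.* Call $\nu$ *saturated* if $\Psi(\nu)\ge\tau$. Let

$$\Sigma=\sum_{l\ge0}\frac{\mathbf 1[T_S(-l,0)>g(l),\ \Psi(-l)<\tau]}{l+1}.$$

Shifting the $l$th term by $l$ gives $\mathsf E[\Sigma]=\mathsf E[\Psi(0);\,\Psi(0)<\tau]$.

Define $\beta>0$ by $(1+1/a)(1+\beta)=1+\delta$, so that $\gamma=\beta/(1+\beta)$. Suppose that packet $0$ violates $f^\delta$ at lag $l$, and put $m=l+\lfloor\beta l\rfloor+1$. For $l\le l'<m$, the integer $l'+\lfloor l'/a\rfloor$ is at most $(1+\delta)l$. Therefore

$$T_S(-l',0)\ge T_S(-l,0)>f^\delta(l)\ge g(l').$$

There are $m-l>\gamma m$ such lags $l'$. Either more than $\gamma m/(1+\tau)$ of the indices $-l'$ are saturated, or more than $\gamma\tau m/(1+\tau)$ are unsaturated. The first case is bounded by Eq. (8). In the second case $\Sigma>\gamma\tau/(1+\tau)$, and Markov's inequality applies. Together,

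$$V(f^\delta)\le\frac{1+\tau}{\gamma}\,\mathsf P[\Psi(0)\ge\tau]+\frac{1+\tau}{\gamma\tau}\,\mathsf E[\Sigma]=\frac{1+\tau}{\gamma\tau}\,\mathsf E[\Phi]=\widehat V(f).$$

*Accuracy.* Let $\mathcal E$ be the set of packets that violate $f$. A *run* is a maximal interval of $\mathcal E$. For $n\in\mathcal E$, let $\rho(n)$ be the length of its run. Almost surely no run is infinite on exactly one side, since by stationarity its endpoint would be equally likely to be any integer.

Mark every $n\in\mathcal E$. If $\rho(n)<\infty$, also mark $n-\rho(n)$. This doubles each finite run to the left. By stationarity,

$$\mathsf P[0\text{ is marked}]\le V(f)+\sum_{m\ge1}\mathsf P[m\in\mathcal E,\ \rho(m)=m]\le2V(f).$$

Suppose that $0$ is unmarked and $T_S(0,l)>g(l)$. By monotonicity, the packets $l,\dots,l+\lfloor l/a\rfloor$ all violate $f$, so $l<a\rho(l)$. Also $\rho(l)\le l$, since otherwise the doubled run would contain $0$. Shifting each term once more, we obtain

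$$\begin{aligned}\mathsf E[\Phi]&\le2\tau V(f)+\sum_{l\ge0}\frac{\mathsf P[l\in\mathcal E,\ \rho(l)\le l<a\rho(l)]}{l+1}\\&=2\tau V(f)+\sum_{m\ge1}\mathsf P[0\in\mathcal E,\ \rho(0)=m]\sum_{l=m}^{am-1}\frac1{l+1}\\&\le(2\tau+\ln a)\,V(f).\end{aligned}$$

Finally, $(1+1/\tau)(2\tau+\ln a)=(\sqrt{\ln a}+\sqrt2)^2$. □

For a curve as in Eq. (1), it suffices to probe at its largest rate. A burst, $s=0$, serves all curves at once. If the guarantee is needed only up to lag $N$, set $f=\infty$ beyond $N$. Trains of $N+1$ packets then suffice, and $f^\delta$ is finite at least up to lag $N/(1+\delta)$ if $f(N)$ is finite.

### 4.3 Optimality of the Estimator

The logarithm in Th. 3 arises because a run of $m$ violations can be caused at any lag between $m$ and about $m/\delta$. This range holds about $\delta^{-1}\ln(1/\delta)$ lags that differ by factors of $1+\delta$. We now assign each of them its own coordinate of the label.

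**Theorem 4.** *For all $\delta>0$ and $K\ge1$,*

$$\lambda(\delta)\ge\frac K{1+\delta(1+\delta)^{K-1}},\tag{9}$$

*even if only ergodic systems are admitted. Consequently,*

$$\lambda(\delta)=(1+o(1))\,\frac1\delta\ln\frac1\delta\qquad(\delta\to0).$$

*Proof.* Let $w\ge1$ be an integer, $y_0=w$, and $y_j=\lfloor(1+\delta)(y_{j-1}+1)\rfloor+1$. For $1\le j\le K$, let *cell* $j$ consist of the integers $l$ with $y_{j-1}<l+w\le y_j$. Put $G_\xi(l)=y_j-w$ if $l$ is in cell $j$ and $\xi_j=1$, and $G_\xi(l)=l$ otherwise. Each $G_\xi$ is nondecreasing.

Let $R=y_K+1$ and $f(l)=R^{\min\{l,R\}}$. Place key packets with period $\Pi=2R$ and a uniform offset. Give them independent labels from $\mu_0^*$ or $\mu_1^*$. Let $e(\nu,n)$ be the maximum of $n-\nu$ and the numbers

$$G_{\xi(\kappa)}(\kappa-\nu)+\min\{n-\kappa,w\}\qquad\text{for keys }\kappa\in[\nu,n].$$

Then $T_S(\nu,n)=f(e(\nu,n))$ is an ergodic system. Note that $e(n,n)=0$ and

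$$n-\nu\le e(\nu,n)\le\max\{n-\nu,R-1\}.\tag{10}$$

*Equivalence.* Fix the offset and a train with spacing $s$. The delay of packet $n$ is $\max_{0\le m\le n}h(m)$, where $h(m)=T_S(n-m,n)-sm$ and $h(0)=1$. Suppose that $1\le m<m'\le R$ and $e(n-m,n)<e(n-m',n)$. By Eq. (10), $T_S(n-m,n)\le T_S(n-m',n)/R$. Hence

$$h(m)\le\frac m{m'}\,h(m')\le\max\{h(0),h(m')\}.\tag{11}$$

For $n\ge R$, Eqs. (10) and (11) with $m'=R$ show that the delay is the constant $\max\{1,R^R-sR\}$.

The interval $[0,R)$ contains at most one key $\kappa$. For $n<R$, a label can matter only if $\kappa\le n$, and only through starting indices $\nu$ for which $\kappa-\nu$ lies in a cell. If that cell does not contain the integer $\kappa$, then $\nu>0$ and $G_\xi(\kappa-\nu)<\kappa$. It follows that $e(\nu,n)<n\le e(0,n)$, so Eq. (11) with $m'=n$ eliminates this term. The entire departure sequence therefore depends on at most one coordinate of one label, namely that of the cell containing $\kappa$. The two systems are $1$-equivalent.

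*Violations.* Put $\Delta=\max_j(y_j-y_{j-1})$. A violation of $f$ requires $e(\nu,n)>n-\nu$. This is possible only if $0\le n-\kappa<w+\Delta$ for a key $\kappa$ with a nonzero label. Thus $V_0(f)\le(w+\Delta)/(K\Pi)$.

Conversely, let $\xi_j(\kappa)=1$ and $l=y_{j-1}-w+1$. For $0\le i\le w$,

$$e(\kappa-l,\kappa+i)\ge y_j-w+i>(1+\delta)(l+i).$$

Since $y_j<R$ and $f$ is strictly increasing up to $R$, packet $\kappa+i$ violates $f^\delta$. Thus $V_1(f^\delta)\ge w/\Pi$, and $\lambda(\delta)\ge K/(1+\Delta/w)$. As $w\to\infty$, we have $y_j/w\to(1+\delta)^j$, which proves Eq. (9).

*Asymptotics.* For small $\delta$, choose

$$K=\Big\lceil\frac1\delta\ln\frac1{\delta\ln(1/\delta)}\Big\rceil.$$

Then $\delta(1+\delta)^{K-1}\le1/\ln(1/\delta)$, which gives the lower bound. For the upper bound, $\widehat V(f)$ has the same value in $1$-equivalent systems. Apply Th. 3 with $s=0$ and $a=\lceil\delta^{-1}\ln(1/\delta)\rceil$. □

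The systems in Th. 4 are specified directly by their service arrays. The same order of loss occurs in a queueing network.

**Theorem 5.** *Let $0<\delta\le1/40$ and $u=\lfloor1/(40\delta)\rfloor$. There are two $1$-equivalent ergodic tandems of three queues and a curve $f$ such that $V_1(f^\delta)>0$ and*

$$V_1(f^\delta)\ge\tfrac12\,u\log_4(4u)\;V_0(f).$$

*Proof.* Put $w=12u$ and $Q=\lfloor\log_4u\rfloor+2$. For $0\le q<Q$, let $z_q=4^qw$ and $d_q=z_q/(4u)=3\cdot4^q$. Then $3\le d_q\le w$. Put $N=4z_{Q-1}$. Let $F_0$ be the continuous function on the real line that vanishes for $l\le0$, has slope one on each *ramp* $[2z_q,4z_q]$ and on $[N,\infty)$, and has slope zero elsewhere.

Divide each interval $[3z_q,4z_q]$ into $u$ cells $[p,p+4d]$ with $d=d_q$. There are $K=uQ$ cells, one for each coordinate of $\xi$. Obtain $F_\xi$ from $F_0$ by setting

$$F_\xi(l)=F_0(p)+d\qquad\text{for }p<l\le p+d$$

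in every cell whose coordinate is one. These functions satisfy the assumptions of Sec. 3.2, and $F_\xi(l)\le F_0(l+w)$. Build the tandems with labels from $\mu_0^*$ and $\mu_1^*$.

*Equivalence.* We have $F_0(2z_q)\le2z_q/3$. Hence $F_0(l)\le2l/3$ on every ramp, and so on all of $[0,N]$. A modification adds at most $d_q\le z_q/4\le l/12$. Thus $F_\xi(l)\le3l/4$ on $[0,N]$.

For a train with spacing $s$, and with $m=\min\{N,\kappa\}$,

$$H_\kappa=T_A(\kappa)+\max_{0\le l\le m}\{F_\xi(l)-sl\}.$$

If $s\ge3/4$, the maximum is zero. If $s<3/4$, every point $l\in(p,p+d]$ of a cell satisfies

$$F_\xi(l)-sl\le F_0(p)-sp+d\le F_0(p+4d)-s(p+4d).$$

Cells contained in $[0,m]$ are therefore irrelevant, and only a cell with $p<m<p+4d$ can affect $H_\kappa$. By Lem. 2(a), the tandems are $1$-equivalent.

*Violations.* Let $f(l)=Z+w+F_0(l-w)$. Then $f(0)=Z+w$ and $f(l)\ge l$. Choose $\Pi$ so that Lem. 2(b) applies. Packet $i\ge0$ of a frame violates $f$ exactly when

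$$F_\xi(l)+\min\{i,w\}>w+F_0(l+i-w)$$

for some $l\in[0,N]$. This is impossible for $\xi=0$, because the slopes of $F_0$ lie in $[0,1]$. It is impossible for $i\ge2w$, because $F_\xi(l)\le F_0(l+w)$. Hence $V_0(f)\le2w/(K\Pi)$.

Now let a cell $[p,p+4d]$ on ramp $q$ have coordinate one. Take $l=p+1$ and $0\le i\le w$. The point $l+i-w$ lies on the same ramp, so $f(l+i)=Z+F_0(p)+i+1$. Also, $\delta(l+i)\le5\delta z_q=20\delta ud\le d/2$. Since the slopes of $f$ are at most one and $d\ge3$,

$$f^\delta(l+i)\le Z+F_0(p)+i+1+d/2<Z+F_\xi(l)+i.$$

By Eq. (4), packet $i$ violates $f^\delta$. Thus $V_1(f^\delta)\ge w/\Pi\ge(K/2)\,V_0(f)$, and $K\ge u\log_4(4u)$. □

## 5 Comparison of Probing Methods

The table collects the worst-case losses for stationary max-plus linear systems.

| Observations | Curves | Tolerance | Loss |
|---|---|---|---|
| Constant rate, all timestamps | minima of $K$ lines | none | $K$ |
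| $k$ pieces, all timestamps | minima of $K$ lines | none | $\Lambda(K,k)=\Theta(1+K/k^2)$ |
| Constant rate, individual delay distributions | all concave curves | any | unbounded |
| Constant rate, all timestamps | all curves | $\delta\to0$ | $(1+o(1))\,\delta^{-1}\ln(1/\delta)$ |

The table concerns exact response distributions. Its lower bounds hold for any number of measurements, while its upper bounds do not account for sampling error. For the handful of rates used in the experiments of [10], the factor $K$ is smaller than the factor in Th. 3 at small tolerances. The advantage of Th. 3 is that its factor does not depend on the shape or length of the curve.

The curves in Ths. 4 and 5 are not concave. For concave curves and $\delta\le1/4$, take Cor. 1 with $K=\lfloor1/(4\delta)\rfloor$. Its violations occur at lags below $1/\delta$, where $f^\delta=f$. The loss for concave curves therefore lies between $\lfloor1/(4\delta)\rfloor$ and $\lambda(\delta)$. We have not determined whether the logarithm is needed in this case.

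## 6 Conclusion

We determined how much constant rate packet trains reveal about the effective service curves of a stationary max-plus linear system. The union bound in rate scanning is optimal in the worst case among all estimators that use these trains, and three queues with dependent service times suffice to show it. Its dependence on the number of rates can be removed in two ways. Trains with order $\sqrt K$ pieces reduce the loss to a constant. Alternatively, a rate tolerance $\delta$ and the full timestamps at one probing rate reduce it to $(1+o(1))\,\delta^{-1}\ln(1/\delta)$, which is asymptotically optimal over all curves. The best combination of these two approaches remains open, as does the loss for tandems of independent nodes.
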